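\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\cO}{\mathcal{O}}
\allowdisplaybreaks

\title{Federated Learning at the Pace of the Smoothest Client}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In federated learning (FL), the losses of different clients can have very different curvature. Nonconvex convergence bounds are nevertheless governed by the roughest client, or at best by the average loss. This includes the bound of Kim et al.\ for the locally adaptive method $\Delta$-SGD. We show that under their dissimilarity condition, with constant $\rho<1$, the maximum of the local smoothness over clients can be replaced by the \emph{minimum}. The smoothest client may change from point to point, and the others need only be continuously differentiable. For $\rho\geq1$, it suffices that more than a fraction $\sqrt\rho/(1+\sqrt\rho)$ of the clients are smooth, and this threshold is exact. Our rate has linear speedup, requires no bound on the gradients, and has a leading term that is optimal up to a universal constant.
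\end{abstract}

\section{Introduction}\label{sec:intro}

In federated learning (FL), a server fits one model to data held by $m$ clients \citep{mcmahan}. Writing $f_i(x):=\E_{z\sim\mathcal D_i}[F_i(x,z)]$ for the loss of client $i$, the task is
\begin{equation}\label{eq:obj}
\min_{x\in\R^d} f(x):=\frac1m\sum_{i=1}^m f_i(x).
\end{equation}
Training lasts $T$ rounds. In each round, $S$ randomly chosen clients compute $K$ stochastic gradients each, with batch size $b$. We let $D>0$ be an upper bound on $f(x_0)-\inf f$.

One difficulty is that some $f_i$ may be far rougher than others. A step size that is safe for every client is then too small for most of them. \citet{kim} addressed this with $\Delta$-SGD, in which each client sets its step size from its own local smoothness. Their main theorem assumes variance at most $\sigma^2$, gradients bounded by $G$, and $\|\nabla f_i-\nabla f\|^2\leq\rho\|\nabla f\|^2$. It states that, for large $T$,
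\begin{equation}\label{eq:kim}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(x_t)\|^2\leq
\cO\Big(\frac{\Psi_1}{\sqrt T}\Big)+\cO\Big(\frac{\tilde L^2\Psi_2}{T}\Big)+\cO\Big(\frac{\tilde L^3\Psi_2}{T^{3/2}}\Big),
\end{equation}
where $\Psi_1=\max\{\sigma^2/b,D\}$ and $\Psi_2=\sigma^2/b+G^2$. Here $\tilde L$ is the \emph{largest} local smoothness constant over all rounds and clients. The roughest client thus reappears in the guarantee.

\textbf{A motivating example.}
Take two clients on the real line, with
\[
f_1'(x)=x+x\sin^2(Mx)\,\mathbf 1_{\{x>0\}},\qquad
f_2'(x)=x+x\sin^2(Mx)\,\mathbf 1_{\{x<0\}}.
\]
Then $f'(x)=x(1+\frac12\sin^2(Mx))$, and the dissimilarity condition holds with $\rho=1/9$. None of $f_1,f_2,f$ is globally smooth, and the curvature of $f$ near $x$ reaches order $M|x|$. Every bound in terms of the maximal or the average smoothness therefore degenerates as $M\to\infty$. Yet on each half-line one of the clients has the loss $x^2/2$. \emph{Can the rate depend only on the client that is currently the smoothest? How many smooth clients are needed in general?}

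\textbf{Our answer and contributions.}
Suppose that near each point some $n$ clients have an $L$-smooth average loss (Assumption~\ref{as:smooth}). Both questions are answered by the \emph{margin}
\begin{equation}\label{eq:kappa}
\kappa:=1-\rho\,\min\Big\{1,\frac{m-n}{n}\Big\}^2 .
\end{equation}
If $\rho<1$, it is positive already for $n=1$. If $\rho\geq1$, it is positive exactly when $n/m>\sqrt\rho/(1+\sqrt\rho)$.
\begin{itemize}[leftmargin=*]
\item For $\kappa>0$, we bound the expected squared gradient norm by
\[
\cO\bigg(\frac1\kappa\sqrt{\frac{LD\sigma^2}{bSKT}}+\Big(1+\frac\rho S\Big)\frac{LD}{\kappa^2T}\bigg)
\]
(Theorem~\ref{thm:main}). Compared with \eqref{eq:kim}, the constants $\tilde L$ and $G$ disappear, the leading term gains a factor $\sqrt{SK}$, and the rate without gradient noise is $1/T$. In the example, $L=3/2$ and $\kappa=8/9$ for every $M$.
\item The method never identifies the smooth clients, and it can be run without knowing any problem constant (Corollary~\ref{cor:untuned}). When $\kappa>\rho$, a variant with local steps improves the $1/T$ term to $1/(KT)$ (Theorem~\ref{thm:relay}).
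\item No randomized algorithm improves the leading term, including its factor $1/\kappa$. For $\kappa\leq0$, no guarantee in terms of $L$ is possible (Theorem~\ref{thm:lower}).
\end{itemize}
Our guarantees are for a momentum method with the same budget per round as $\Delta$-SGD. We do not claim them for $\Delta$-SGD itself.

\section{Preliminaries and Related Work}\label{sec:prelim}

\textbf{Smoothness in nonconvex optimization.}
A function is $L$-smooth on a set if its gradient is $L$-Lipschitz there. If $f$ is globally $L_f$-smooth, then $N$ steps of SGD give the rate $L_fD/N+\sqrt{L_fD\sigma^2/N}$ \citep{ghadimi}, which is optimal \citep{carmon,arjevani}. Without smoothness, points with a small gradient cannot be found in general \citep{zhang20}. One can still find points near which an \emph{average} of gradients is small, by combining momentum with gradients taken at random points along the steps \citep{zhang20,cutkosky,zhang24}. Those works recover small gradients when $f$ itself is smooth. We borrow their recursion and the energy computation behind it, and obtain small gradients without any smoothness of $f$.

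\textbf{Limitations of a fixed proxy.}
If one client, say $f_1$, were smooth everywhere, we could regard $\nabla f$ as a gradient of $f_1$ with relative error and apply the theory of biased SGD \citep{ajalloeian}. This does not give our result, for two reasons. First, it replaces $D$ by $f_1(x_0)-\inf f_1$, which can be infinite. For instance, take $f=\sin x$ and $f'_{1,2}=\cos x\pm\sqrt\rho\,|\cos x|$. Second, when the smooth client changes with $x$, no single client's loss can serve as a Lyapunov function.

\textbf{Related work on FL.}
The closest work is \citet{kim}, which builds on the step size of \citet{malitsky}. Under the same kind of dissimilarity condition, tuned FedAvg has linear speedup in terms of the largest smoothness constant \citep{scaffold}, and minibatch SGD has it in terms of $L_f$. The latter rate is the case $n=m$ of Theorem~\ref{thm:main}. Importance sampling replaces maxima of smoothness constants by averages \citep{tyurin}. \citet{demidovich} and \citet{mei} allow generalized or local smoothness, but ask it of every client.

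Recent methods that need no problem constants include PAdaMFed \citep{yan}, NBCLT \citep{pan} and AdaFed \citep{wang}. The last one attains $\tilde\cO(1/T+\sigma/\sqrt{mKT})$ with full participation and light-tailed noise. These methods need no dissimilarity condition, and in that respect they are more general than ours. Their nonconvex bounds require a smoothness constant common to all clients. We know of no earlier FL bound on $\|\nabla f\|$ that stays finite as the curvature of $f$ tends to infinity. Our threshold on $n/m$ resembles the heterogeneity-dependent breakdown point in Byzantine-robust learning \citep{allouah}, although here all clients are honest and all count in the objective.

\section{SEAM: Segment-Sampled Averaging with Momentum}\label{sec:alg}

Given $\lambda>0$ and $\alpha\in(0,1]$, the server starts from $u_0=0$ and iterates
\begin{equation}\label{eq:rec}
x_{t+1}=x_t-\lambda\alpha u_t,\qquad
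w_t=x_t+\tau_t(x_{t+1}-x_t),\qquad
u_{t+1}=(1-\alpha)u_t+\alpha g_t .
\end{equation}
Here $\tau_t$ is uniform on $[0,1]$ and $g_t$ estimates $\nabla f(w_t)$. The random point makes
\begin{equation}\label{eq:ftc}
f(x_{t+1})-f(x_t)=-\lambda\alpha\,\E_{\tau_t}\langle u_t,\nabla f(w_t)\rangle
\end{equation}
an identity for every continuously differentiable $f$. It takes the place of the descent lemma. Algorithm~\ref{alg:seam} gives the federated implementation, where $\tilde\nabla f_i$ denotes a gradient computed on a fresh batch of $b$ independent samples.

\begin{algorithm}[h]
\caption{SEAM: \textbf{SE}gment-sampled \textbf{A}veraging with \textbf{M}omentum}\label{alg:seam}
\begin{algorithmic}[1]
\State \textbf{input}: $x_0\in\R^d$, $\lambda>0$, $\alpha\in(0,1]$; set $u_0=0$
\For{$t=0,\dots,T-1$}
\State $x_{t+1}=x_t-\lambda\alpha u_t$
\State draw $w_t$ uniformly from the segment $[x_t,x_{t+1}]$
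\State send $w_t$ to a uniformly random set $\mathcal S_t$ of $S$ clients
\State each $i\in\mathcal S_t$ returns the mean $g_t^i$ of $K$ independent copies of $\tilde\nabla f_i(w_t)$
\State $g_t=\frac1S\sum_{i\in\mathcal S_t}g_t^i$ and $u_{t+1}=(1-\alpha)u_t+\alpha g_t$
\EndFor
\State \Return a uniformly random element of $w_0,\dots,w_{T-1}$
\end{algorithmic}
\end{algorithm}

Clients keep no state and exchange one vector in each direction. They all evaluate gradients at the same point, because even a tiny drift can change the gradient of a rough client substantially. We also study a \emph{relay} variant with local steps. In each round, the server hands $(x,u)$ to one participating client. That client performs $K$ steps of \eqref{eq:rec} with its own gradients $\tilde\nabla f_i$ and hands the pair back.

\subsection{Convergence Analysis}

\textbf{Technical challenges.}
Identity \eqref{eq:ftc} shows that the momentum $u_t$ is small on average. However, large gradients of a rough function can cancel inside $u_t$. We rule this out by cutting the trajectory into short pieces. On each piece, the gradient of the smooth clients is nearly constant and positively correlated with every $\nabla f(w_t)$. Both the pieces and the smooth clients are chosen in hindsight, so this part of the argument must hold on every sample path.

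Throughout, each $f_i$ is continuously differentiable and $\nabla F_i(x,z)$ is unbiased for $\nabla f_i(x)$. For $A\subseteq[m]$, we write $f_A:=\frac1{|A|}\sum_{i\in A}f_i$.

\begin{assumption}\label{as:main}
For all $i\in[m]$ and $x\in\R^d$,
\begin{align}
\E\|\nabla F_i(x,z)-\nabla f_i(x)\|^2&\leq\sigma^2,\label{eq:var}\\
\|\nabla f_i(x)-\nabla f(x)\|^2&\leq\rho\|\nabla f(x)\|^2.\label{eq:dis}
\end{align}
\end{assumption}

\begin{assumption}\label{as:smooth}
There are $n\in[m]$ and $L>0$ with the following property. For every $x\in\R^d$, there is a set $A(x)$ of $n$ clients such that $f_{A(x)}$ is $L$-smooth on the closed ball with center $x$ and radius $\|\nabla f(x)\|/L$.
\end{assumption}

Assumption~\ref{as:main} consists of conditions (1a) and (1c) of \citet{kim}. We drop their bounded-gradient condition (1b). Their theorem is stated for $\rho=\cO(1)$. Its proof takes $\rho\leq1/4$ and needs $\rho<1/2$, since the final coefficient of $\|\nabla f(x_t)\|^2$ there is at most $1-2\rho$. We allow every $\rho$.

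The ball in Assumption~\ref{as:smooth} has the radius of one gradient step with step size $1/L$. Let $L_i(x)$ be the infimum of the $L$ for which $f_i$ is $L$-smooth on this ball. For $n=1$, the assumption holds with any
\[
L>\sup_x\ \min_i L_i(x).
\]
If $f$ is $L_f$-smooth, it holds with $n=m$, $\kappa=1$ and $L=L_f$. \citet{kim} measure smoothness along the iterates instead of on balls. Appendix~\ref{app:variants} covers that convention too.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:main} and~\ref{as:smooth} hold with $\kappa>0$. Run Algorithm~\ref{alg:seam} with
\[
\lambda=\frac1{400L},\qquad
\alpha=\min\bigg\{\frac{\kappa}{96(1+\rho/S)},\ \sqrt{\frac{bSK\,LD}{\sigma^2T}}\bigg\},
\]
and let $T$ be large enough that $\alpha T\geq64$. Then
\begin{equation}\label{eq:main}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(w_t)\|^2\leq
\cO\bigg(\frac1\kappa\sqrt{\frac{LD\sigma^2}{bSKT}}\bigg)+\cO\bigg(\Big(1+\frac\rho S\Big)\frac{LD}{\kappa^2T}\bigg).
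\end{equation}
\end{theorem}

In all our results, $\cO(\cdot)$ hides only universal constants. All $S$ participants contribute to the speedup, even when none of them is smooth. The parameters above use the problem constants, but this can be avoided.

\begin{corollary}\label{cor:untuned}
Let Assumptions~\ref{as:main} and~\ref{as:smooth} hold with $\kappa>0$, and let $T$ be sufficiently large in terms of the problem constants.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item With $\lambda=1$ and $\alpha=\sqrt{SK/T}$, the left side of \eqref{eq:main} is $\cO\big((1+L^2)\Psi_1/(\kappa\sqrt{SKT})\big)$.
\item There is a search over $(\lambda,\alpha)$ that uses $T$ rounds in total and none of $n,L,D,\sigma,\rho$. With probability at least $9/10$, it returns a point whose squared gradient norm is at most the right side of \eqref{eq:main} with $T$ replaced by $T/\log^2T$.
\end{enumerate}
\end{corollary}

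Part (a) is the direct counterpart of \eqref{eq:kim}. Part (b) uses the search-and-validate idea of \citet{attia} and \citet{khaled}. Neither procedure depends on $n$, so both bounds hold for the best admissible pair $(n,L)$.

\begin{theorem}\label{thm:relay}
Let Assumptions~\ref{as:main} and~\ref{as:smooth} hold with $\kappa_0:=\kappa-\rho>0$. With the parameters of Appendix~\ref{app:upper} and $KT$ sufficiently large, the $KT$ query points of the relay variant satisfy
\[
\frac1{KT}\sum_{t=0}^{KT-1}\E\|\nabla f(w_t)\|^2\leq
\cO\bigg(\frac1{\kappa_0^2}\sqrt{\frac{LD\sigma^2}{bKT}}\bigg)+\cO\bigg(\frac{LD}{\kappa_0^4KT}\bigg).
\]
\end{theorem}

The hypothesis holds with $n=1$ for every $\rho<1/2$. For identical smooth clients, the better of minibatch SGD and single-machine SGD is optimal up to logarithms \citep[Section~5.1.3]{woodworth}. For fixed $\rho<1/2$, Theorems~\ref{thm:main} and~\ref{thm:relay} attain these two rates as though every client were as smooth as the smoothest one.

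\section{Lower Bound Setup and Results}\label{sec:lower}

\textbf{Algorithms and instances.}
An algorithm starts at $x_0=0$ and outputs $\hat x$ after $T$ rounds. In each round, each of $S$ clients makes $K$ adaptive queries. A query returns $b$ independent unbiased gradient estimates of variance at most $\sigma^2$. An algorithm is \emph{zero-respecting} if each query, and the output, uses only coordinates that were nonzero in an answer from an earlier round or in an earlier answer to the same client. $\Delta$-SGD and SEAM are zero-respecting. An instance is \emph{admissible} if it satisfies Assumption~\ref{as:main}, has $f(0)-\inf f\leq D$, and $f_1,\dots,f_n$ are globally $L$-smooth. This implies Assumption~\ref{as:smooth}.

\begin{theorem}\label{thm:lower}
There is a universal constant $c>0$ such that the following holds for all values of the parameters.
\begin{enumerate}[label=(\roman*),leftmargin=*]
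\item If $\kappa>0$, every randomized algorithm has an admissible instance on which
\[
\E\|\nabla f(\hat x)\|^2\geq\frac c\kappa\min\bigg\{LD,\sqrt{\frac{LD\sigma^2}{bSKT}}\bigg\}.
\]
\item If $\kappa\leq0$, then for every randomized algorithm the supremum of $\E\|\nabla f(\hat x)\|^2$ over admissible instances is infinite, even with $d=1$ and exact gradients.
\item If $\rho\geq1$ and $m\geq2$, there is an admissible instance with exact gradients on which every zero-respecting algorithm has $\|\nabla f(\hat x)\|^2\geq cLD/T$, whatever $S$ and $K$ are.
\end{enumerate}
\end{theorem}

\textbf{Consequences.}
In the range of Theorem~\ref{thm:main}, the minimum in (i) equals its second entry. The leading term of \eqref{eq:main} is therefore optimal in all parameters at once. Part (ii) shows that the required number of smooth clients is exact. Parts (i) and (iii) show that for fixed $\rho\geq1$ and $\kappa>0$, the whole bound \eqref{eq:main} is optimal among zero-respecting algorithms. In that regime, local steps cannot improve it.

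\section{Conclusion}

Under strong growth of dissimilarity, the worst-case rate of nonconvex FL is set by the smoothest clients, and the margin \eqref{eq:kappa} determines how many of them are needed. The condition is restrictive, since it makes every stationary point of $f$ stationary for all clients. Our results are theoretical, and the constants are not optimized. We leave open the optimal dependence of the $1/T$ term on $\kappa$, the value of local steps when $0<\kappa\leq\rho<1$, and whether the step size rule of $\Delta$-SGD admits a similar guarantee.

\newpage
\appendix
\section*{Supplementary Materials}

Appendix~\ref{app:proofs} contains all proofs.
\begin{itemize}[leftmargin=*]
\item Section~\ref{app:general} analyzes the recursion \eqref{eq:rec} for a general, possibly biased, gradient estimator.
\item Section~\ref{app:upper} deduces Theorem~\ref{thm:main}, Corollary~\ref{cor:untuned} and Theorem~\ref{thm:relay}.
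\item Section~\ref{app:lower} proves Theorem~\ref{thm:lower}.
\item Section~\ref{app:variants} treats two variants of the assumptions.
\end{itemize}

\section{Missing Proofs}\label{app:proofs}

For $\kappa\in(0,1]$, we say that $f$ satisfies $\mathrm C(\kappa,L)$ if the following holds for every $x$. On the closed ball with center $x$ and radius $\sqrt\kappa\,\|\nabla f(x)\|/L$, there is an $L$-Lipschitz map $v$ into $\R^d$ such that, at all points $y$ of the ball,
\begin{equation}\label{eq:C}
\|v(y)-\nabla f(y)\|^2\leq(1-\kappa)\|\nabla f(y)\|^2 .
\end{equation}
After expanding the square, \eqref{eq:C} reads
\begin{equation}\label{eq:corr}
\kappa\|\nabla f(y)\|^2+\|v(y)\|^2\leq2\langle v(y),\nabla f(y)\rangle .
\end{equation}

\begin{lemma}\label{lem:C}
(a) Assumptions~\ref{as:main} and~\ref{as:smooth} with $\kappa>0$ imply $\mathrm C(\kappa,L)$.
(b) $\mathrm C(\kappa,L)$ implies $\mathrm C(\beta\kappa,\sqrt\beta L)$ for every $\beta\in(0,1]$.
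(c) Under $\mathrm C(\kappa,L)$, the norm $\|\nabla f(x)\|$ grows at most linearly in $\|x\|$.
\end{lemma}

\begin{proof}
(a) Let $A=A(x)$ and $v=\nabla f_A$. The vectors $\nabla f_i-\nabla f$ sum to zero, so
\[
\nabla f_A-\nabla f=\frac1n\sum_{i\in A}(\nabla f_i-\nabla f)=-\frac1n\sum_{i\notin A}(\nabla f_i-\nabla f).
\]
By \eqref{eq:dis}, this vector has norm at most $\sqrt\rho\min\{1,\frac{m-n}n\}\|\nabla f\|$, which is \eqref{eq:C}.

(b) The radius is unchanged, and $\beta v$ is $\sqrt\beta L$-Lipschitz. By convexity,
\[
\|\beta v-\nabla f\|^2\leq\beta\|v-\nabla f\|^2+(1-\beta)\|\nabla f\|^2\leq(1-\beta\kappa)\|\nabla f\|^2 .
\]

(c) If the origin is outside the ball around $x$, then $\|\nabla f(x)\|\leq L\|x\|/\sqrt\kappa$. Otherwise, \eqref{eq:C} at $x$ and at $0$ gives $(1-\sqrt{1-\kappa})\|\nabla f(x)\|\leq\|v(x)\|\leq2\|\nabla f(0)\|+L\|x\|$.
\end{proof}

\subsection{Proof of a general bound for the recursion}\label{app:general}

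Run \eqref{eq:rec} for $N$ steps, with each $\tau_t$ independent of the past. Let $\E_t$ denote expectation given the past and $\tau_t$. Put $G_t:=\nabla f(w_t)$ and $e_t:=\E_tg_t-G_t$. We assume that for some $\nu\geq0$, $B\geq1$ and $s\geq0$,
\begin{equation}\label{eq:oracle}
\|e_t\|^2\leq\nu\|G_t\|^2,\qquad \E_t\|g_t\|^2\leq B\|G_t\|^2+s^2 .
\end{equation}

\begin{proposition}\label{prop:general}
Let $\mathrm C(\kappa,L)$ and \eqref{eq:oracle} hold with $\kappa_0:=\kappa-\nu>0$, and put $\theta:=\kappa_0/(8\kappa)$. If
\begin{equation}\label{eq:cond}
\lambda\leq\frac{\theta}{50L},\qquad \alpha\leq\frac{\theta\kappa_0}{12B},\qquad \alpha N\geq\frac8\theta,
\end{equation}
then
\[
\frac1N\sum_{t=0}^{N-1}\E\|G_t\|^2\leq\frac{4D}{\kappa_0\lambda\alpha N}+\frac{6\alpha s^2}{\theta\kappa_0}.
\]
\end{proposition}

We work under these hypotheses for the rest of this subsection. In particular, $\theta\leq1/8$ and $\alpha\leq1/96$. By Lemma~\ref{lem:C}(c), \eqref{eq:oracle} and induction, $x_t,u_t,G_t,g_t$ have finite second moments and $f(x_t)$ is integrable. All expectations below are therefore finite.

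We split the momentum as $u_t=\bar u_t+\zeta_t$, where $\bar u_0=\zeta_0=0$ and
\begin{equation}\label{eq:split}
\bar u_{t+1}=(1-\alpha)\bar u_t+\alpha(G_t+e_t),\qquad
\zeta_{t+1}=(1-\alpha)\zeta_t+\alpha(g_t-\E_tg_t).
\end{equation}
For a sequence of vectors $a$, let $\Q_I(a):=\sum_{t\in I}\|a_t\|^2$. We omit $I$ when $I=\{0,\dots,N-1\}$.

The first lemma bounds the momentum. Its proof follows the energy computation of \citet{zhang20}.

\begin{lemma}\label{lem:energy}
We have
\begin{align}
\E\Big[\Q(u-e)+\tfrac12\Q(u)+\tfrac1\alpha\|u_N\|^2\Big]&\leq\frac{2D}{\lambda\alpha}+\nu\,\E\Q(G)+2\alpha\,\E\Q(g),\label{eq:energy}\\
\E\Big[\Q(\zeta)+\tfrac1\alpha\|\zeta_N\|^2\Big]&\leq\alpha\,\E\Q(g).\label{eq:noise}
\end{align}
\end{lemma}

\begin{proof}
Let $\mathcal E_t:=\frac2\lambda(f(x_t)-\inf f)+\|u_t\|^2$. We have
$\|u_{t+1}\|^2-\|u_t\|^2=2\alpha\langle u_t,g_t-u_t\rangle+\alpha^2\|g_t-u_t\|^2$.
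When we combine this with \eqref{eq:ftc}, the terms $\langle u_t,G_t\rangle$ cancel:
\begin{align*}
\tfrac1\alpha\E[\mathcal E_{t+1}-\mathcal E_t]
&=\E\big[-2\|u_t\|^2+2\langle u_t,e_t\rangle+\alpha\|g_t-u_t\|^2\big]\\
&=\E\big[-\|u_t\|^2-\|u_t-e_t\|^2+\|e_t\|^2+\alpha\|g_t-u_t\|^2\big]\\
&\leq\E\big[-\tfrac12\|u_t\|^2-\|u_t-e_t\|^2+\nu\|G_t\|^2+2\alpha\|g_t\|^2\big].
\end{align*}
Summing over $t$, with $\mathcal E_0\leq2D/\lambda$ and $\mathcal E_N\geq\|u_N\|^2$, gives \eqref{eq:energy}. Next, $g_t-\E_tg_t$ is conditionally centered, so $\E\|\zeta_{t+1}\|^2\leq(1-\alpha)\E\|\zeta_t\|^2+\alpha^2\E\|g_t\|^2$. Summing and dividing by $\alpha$ gives \eqref{eq:noise}.
\end{proof}

The second lemma is the main step. It shows that a small momentum forces small gradients.

\begin{lemma}\label{lem:path}
On every sample path,
\[
(1-2\theta)\kappa\,\Q(G)\leq\Q(u-e)+\tfrac12\Q(u)+\tfrac1\alpha\|u_N\|^2+\tfrac2\theta\Big(\Q(\zeta)+\tfrac1\alpha\|\zeta_N\|^2\Big).
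\]
\end{lemma}

\begin{proof}
\textbf{Cutting the trajectory.}
Let $H:=\lceil8/(\alpha\theta)\rceil$, so that $H\leq N$ by \eqref{eq:cond}. Some residue class modulo $H$ contributes at most $\Q(\bar u)/H$ to $\Q(\bar u)$. Cut $\{0,\dots,N-1\}$ at the members of this class that lie in $[H,N-H]$, each cut starting a new piece. If there is no such member, then $N<3H$. In either case, every piece $I=\{p,\dots,q-1\}$ has length $h\in[H,3H]$, and hence $\alpha h\leq24/\theta+3\alpha\leq25/\theta$.

Fix a piece $I$. The points $w_t$, $t\in I$, lie on a polygonal path of length $\delta:=\lambda\alpha\sum_{t\in I}\|u_t\|$. By Cauchy--Schwarz and \eqref{eq:cond},
\begin{equation}\label{eq:length}
hL^2\delta^2\leq(\lambda L\alpha h)^2\,\Q_I(u)\leq\tfrac14\Q_I(u).
\end{equation}
We claim that
\begin{equation}\label{eq:piece}
\kappa\,\Q_I(G)\leq\frac{\Q_I(u-e)}{1-2\theta}+\frac{\Q_I(\zeta)}\theta+\frac{\Q_I(u)}4+\frac{\theta\,\Q_I(\bar u)}{25}+\frac{\|\bar u_p\|^2+\|\bar u_q\|^2}{2\alpha}.
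\end{equation}

\textbf{Bounding one piece.}
Let $t^\star$ maximize $\|G_t\|$ over $I$. If $\sqrt\kappa\|G_{t^\star}\|\leq L\delta$, then $\kappa\Q_I(G)\leq hL^2\delta^2$, and \eqref{eq:piece} follows from \eqref{eq:length}.

Otherwise, all $w_t$ with $t\in I$ lie in the ball that $\mathrm C(\kappa,L)$ assigns to $w_{t^\star}$. Let $v$ be the corresponding map and $v_t:=v(w_t)$. By \eqref{eq:split}, $G_t=(u_t-e_t)-\zeta_t+(\bar u_{t+1}-\bar u_t)/\alpha$. Insert this in \eqref{eq:corr} and sum by parts:
\begin{align*}
\kappa\Q_I(G)+\Q_I(v)\leq{}&
\underbrace{2\sum_{t\in I}\langle v_t,(u_t-e_t)-\zeta_t\rangle}_{\mathrm A_1}
+\underbrace{\frac2\alpha\sum_{t=p+1}^{q-1}\langle v_{t-1}-v_t,\bar u_t\rangle}_{\mathrm A_2}\\
&+\underbrace{\frac2\alpha\big(\langle v_{q-1},\bar u_q\rangle-\langle v_p,\bar u_p\rangle\big)}_{\mathrm A_3}.
\end{align*}
For $\mathrm A_1$, Young's inequality with weights $1-2\theta$ and $\theta$ gives
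\[
\mathrm A_1\leq(1-\theta)\Q_I(v)+\frac{\Q_I(u-e)}{1-2\theta}+\frac{\Q_I(\zeta)}{\theta}.
\]
For $\mathrm A_2$, we have $\|v_t-v_{t-1}\|\leq L\lambda\alpha(\|u_{t-1}\|+\|u_t\|)$, so
\[
\mathrm A_2\leq2\lambda L\big(\Q_I(u)+\Q_I(\bar u)\big)\leq\frac\theta{25}\big(\Q_I(u)+\Q_I(\bar u)\big).
\]
For $\mathrm A_3$, let $V:=\max_{t\in I}\|v_t\|$. Since $V\leq\|v_t\|+L\delta$ for every $t\in I$, \eqref{eq:length} gives $hV^2\leq2\Q_I(v)+\frac12\Q_I(u)$. Young's inequality and $\theta\alpha h\geq8$ then yield
\[
\mathrm A_3\leq\frac{\theta h}2V^2+\frac{2(\|\bar u_p\|+\|\bar u_q\|)^2}{\theta h\alpha^2}
\leq\theta\Q_I(v)+\frac\theta4\Q_I(u)+\frac{\|\bar u_p\|^2+\|\bar u_q\|^2}{2\alpha}.
\]
When the three bounds are added, $\Q_I(v)$ cancels. Since $\frac\theta{25}+\frac\theta4\leq\frac14$, we obtain \eqref{eq:piece}.

\textbf{Summing over the pieces.}
Each cut is an endpoint of two pieces, and $\bar u_0=0$. By the choice of the residue class, the last terms in \eqref{eq:piece} add up to at most
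\[
\frac{\Q(\bar u)}{\alpha H}+\frac{\|\bar u_N\|^2}{2\alpha}\leq\frac\theta8\Q(\bar u)+\frac{\|u_N\|^2+\|\zeta_N\|^2}\alpha .
\]
The total coefficient of $\Q(\bar u)$ is $\frac\theta{25}+\frac\theta8\leq\frac\theta6$, and $\Q(\bar u)\leq2\Q(u)+2\Q(\zeta)$. Hence
\[
\kappa\Q(G)\leq\frac{\Q(u-e)}{1-2\theta}+\frac12\Q(u)+\frac2\theta\Q(\zeta)+\frac{\|u_N\|^2+\|\zeta_N\|^2}\alpha .
\]
Multiplying by $1-2\theta\leq1$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:general}]
Take expectations in Lemma~\ref{lem:path} and apply Lemma~\ref{lem:energy}. Since $(1-2\theta)\kappa-\nu=\frac34\kappa_0$ and $2+\frac2\theta\leq\frac3\theta$, we get
\[
\tfrac34\kappa_0\,\E\Q(G)\leq\frac{2D}{\lambda\alpha}+\frac{3\alpha}\theta\E\Q(g)
\leq\frac{2D}{\lambda\alpha}+\frac{3\alpha B}\theta\E\Q(G)+\frac{3\alpha Ns^2}\theta .
\]
By \eqref{eq:cond}, $3\alpha B/\theta\leq\kappa_0/4$. Move this term to the left and divide by $\kappa_0N/2$.
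\end{proof}

\subsection{Proof of the upper bounds}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In Algorithm~\ref{alg:seam}, $g_t$ is unbiased. The mean of a sample drawn without replacement has no larger variance than with replacement. So Assumption~\ref{as:main} gives
\begin{equation}\label{eq:servervar}
\E_t\|g_t-G_t\|^2\leq\frac\rho S\|G_t\|^2+s^2,\qquad s^2:=\frac{\sigma^2}{bSK}.
\end{equation}
Thus \eqref{eq:oracle} holds with $\nu=0$ and $B=1+\rho/S$, so $\kappa_0=\kappa$ and $\theta=1/8$. By Lemma~\ref{lem:C}(a) and Proposition~\ref{prop:general},
\begin{equation}\label{eq:free}
\frac1T\sum_{t=0}^{T-1}\E\|G_t\|^2\leq\frac{4D}{\kappa\lambda\alpha T}+\frac{48\alpha s^2}\kappa
\qquad\text{if}\quad\lambda\leq\frac1{400L},\quad\frac{64}T\leq\alpha\leq\frac\kappa{96B}.
\end{equation}
The stated $\alpha$ satisfies $\alpha\leq\sqrt{LD/(s^2T)}$ and $1/\alpha\leq96B/\kappa+\sqrt{s^2T/(LD)}$. Substituting gives \eqref{eq:main}.
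\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:untuned}]
(a) Let $\beta:=\min\{1,(400L)^{-2}\}$. By Lemma~\ref{lem:C}(b), \eqref{eq:free} holds with $(\beta\kappa,\sqrt\beta L)$ in place of $(\kappa,L)$, and this permits $\lambda=1$. The choice $\alpha=\sqrt{SK/T}$ is permitted once $T\geq SK(96B/(\beta\kappa))^2$. The resulting bound is $(4D+48\sigma^2/b)/(\beta\kappa\sqrt{SKT})$.

(b) Let $\lambda$ range over the powers of two in $[1/T,T]$, and $\alpha$ over those in $[1/T,1]$. There are $J=\cO(\log^2T)$ pairs. Put $T':=\lfloor T/(2J)\rfloor$. For the $j$-th pair, run Algorithm~\ref{alg:seam} for $T'$ rounds to get a point $y_j$. Then average the server's gradient estimate at $y_j$ over $T'$ further rounds to get $\hat g_j$. Return the point $\hat y$ whose $\|\hat g_j\|$ is smallest.

For large $T$, some pair $j^\star$ satisfies the conditions in \eqref{eq:free} for horizon $T'$, and both of its entries are within a factor two of the values in Theorem~\ref{thm:main}. By Markov's inequality, with probability at least $19/20$, $\|\nabla f(y_{j^\star})\|^2$ obeys the bound \eqref{eq:main} for horizon $T'$.

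By \eqref{eq:servervar}, Markov's inequality conditional on $y_j$, and a union bound, with probability at least $19/20$ all $j$ satisfy
\[
\|\hat g_j-\nabla f(y_j)\|^2\leq\frac{20J}{T'}\Big(\frac\rho S\|\nabla f(y_j)\|^2+s^2\Big)\leq\frac14\|\nabla f(y_j)\|^2+r^2,\qquad r^2:=\frac{20Js^2}{T'}.
\]
The second inequality holds for large $T$. On this event, $\|\nabla f(\hat y)\|\leq3\|\nabla f(y_{j^\star})\|+4r$. Finally, $r^2=\cO(s^2\log^4T/T)$, which for large $T$ is at most $\sqrt{LDs^2/T}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:relay}]
The relay variant is \eqref{eq:rec} with $N=KT$ steps. Count the identity $i$ of the active client as part of the past. Then $e_t=\nabla f_i(w_t)-\nabla f(w_t)$. Since $\rho<1$, \eqref{eq:oracle} holds with $\nu=\rho$, $B=4$ and $s^2=\sigma^2/b$. With $\theta=\kappa_0/(8\kappa)\geq\kappa_0/8$, choose
\[
\lambda=\frac\theta{50L},\qquad\alpha=\min\bigg\{\frac{\theta\kappa_0}{48},\sqrt{\frac{LD}{s^2N}}\bigg\}.
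\]
Once $\alpha N\geq8/\theta$, Proposition~\ref{prop:general} gives the bound
\[
\frac{200LD}{\theta\kappa_0\alpha N}+\frac{6\alpha s^2}{\theta\kappa_0}
=\cO\bigg(\frac1{\theta\kappa_0}\sqrt{\frac{LDs^2}N}+\frac{LD}{\theta^2\kappa_0^2N}\bigg).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

For (i) and (ii), we give the rough clients a steep oscillation of tiny amplitude whose turning points cannot be found. Oscillations of this kind underlie the impossibility result of \citet{zhang20}. The new point is to make the oscillation as steep as \eqref{eq:dis} allows. We count the output as a query, so an algorithm makes at most $N:=bSKT+1$ single-sample queries.

\begin{lemma}\label{lem:saw}
For every $a>0$ there is a random infinitely differentiable $\omega:\R\to\R$ with $|\omega|\leq a$ and $|\omega'|\leq1$ that has the following property. For any randomized procedure that makes $N$ adaptive queries to $\omega'$, all answers are $\pm1$ with probability at least $3/4$.
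\end{lemma}

\begin{proof}
Take an odd, infinitely differentiable, $a$-periodic function into $[-1,1]$ that equals $\pm1$ outside a fraction $2^{-N-2}$ of each period. Its primitive that vanishes at $0$ is periodic and bounded by $a$. Let $\omega$ be this primitive, translated by a uniformly random element of $[0,a]$.

Fix the randomness of the procedure. The queries it can make after receiving only answers $\pm1$ form a set of fewer than $2^N$ points, and this set does not depend on the translation. The first answer other than $\pm1$ must occur at one of these points. By a union bound, this has probability at most $1/4$.
\end{proof}

\begin{lemma}\label{lem:clients}
Let $n<m$ and $f=\varphi+\psi$, where $\|\nabla\psi\|^2\leq(1-\kappa)\|\nabla f\|^2$ everywhere. Set $f_i=\varphi+c_i\psi$, with $c_i=0$ for $i\leq n$ and $c_i=m/(m-n)$ for $i>n$. Then the $f_i$ average to $f$ and satisfy \eqref{eq:dis}.
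\end{lemma}

\begin{proof}
The $c_i$ average to one. The difference $f_i-f$ equals $-\psi$ or $\frac n{m-n}\psi$. By \eqref{eq:kappa}, $(1-\kappa)\max\{1,\frac n{m-n}\}^2=\rho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
We may assume $\sigma>0$. We use Theorem~3 of \citet{arjevani}, in the form established in its proof:
\begin{quote}
There is a universal $c_0>0$ such that the following holds with $\varepsilon^2:=c_0\min\{LD,\sqrt{LD\sigma^2/N}\}$. There are a dimension $d$ and a random $L$-smooth $\varphi:\R^d\to\R$ with $\varphi(0)-\inf\varphi\leq D/2$, together with an unbiased gradient oracle $g(x,z)$ of variance at most $\sigma^2$. For any randomized algorithm, with probability at least $1/2$, all of the first $N$ queries satisfy $\|\nabla\varphi(x)\|\geq\varepsilon$.
\end{quote}
If $\kappa>1/2$, take $f_i=\varphi$ for all $i$. The expected error is at least $\varepsilon^2/2\geq\varepsilon^2/(4\kappa)$. From now on, let $\kappa\leq1/2$, which implies $n<m$.

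\textbf{The instance.}
Let $\chi:\R^d\to[0,1]$ be the convolution of the indicator of $\{\|\nabla\varphi\|\geq3\varepsilon/4\}$ with a fixed mollifier supported in the ball of radius $\varepsilon/(8L)$. Then $\chi=1$ near every point with $\|\nabla\varphi\|\geq\varepsilon$, and $\chi=0$ near every point with $\|\nabla\varphi\|\leq\varepsilon/2$. Also $\|\nabla\chi\|\leq\Gamma$, where $\Gamma$ depends only on the mollifier.

Put $R:=\varepsilon/(8\sqrt\kappa)$. Choose $a>0$ with $R\Gamma a\leq\varepsilon/8$ and $Ra\leq D/4$, and draw $\omega$ from Lemma~\ref{lem:saw} independently of $\varphi$. On $\R^d\times\R$, define
\[
\psi(x,y):=R\,\chi(x)\,\omega(y),\qquad f(x,y):=\varphi(x)+\psi(x,y).
\]
Define the clients as in Lemma~\ref{lem:clients}. Client $i$ answers a query with $(g(x,z),0)+c_i\nabla\psi(x,y)$.

\textbf{Admissibility.}
The variance is at most $\sigma^2$, and $f(0)-\inf f\leq D/2+2Ra\leq D$. The hypothesis of Lemma~\ref{lem:clients} is equivalent to
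\[
\|\nabla_x\psi\|^2+\kappa(\partial_y\psi)^2\leq(1-\kappa)\|\nabla\varphi+\nabla_x\psi\|^2 .
\]
Where $\|\nabla\varphi\|\leq\varepsilon/2$, the left side is zero. Elsewhere we use $\|\nabla_x\psi\|\leq\varepsilon/8$ and $|\partial_y\psi|\leq R$. The left side is then at most $\varepsilon^2/32$, and the right side is at least $\frac12(3\varepsilon/8)^2>\varepsilon^2/32$.

\textbf{Hardness.}
Consider an idealized run in which client $i$ answers $(g(x,z),c_iR\omega'(y))$. If we regard $\omega$ as internal randomness, this run is a randomized algorithm for $\varphi$. So with probability at least $1/2$, all of its queries have $\|\nabla\varphi(x)\|\geq\varepsilon$. On this event, $\chi=1$ near every query, and by induction the idealized and the true runs coincide.

If we instead regard $\varphi$ and the oracle noise as internal randomness, the idealized run is a procedure that queries $\omega'$. So with probability at least $3/4$, all of its queries have $|\omega'(y)|=1$.

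Both events hold with probability at least $1/4$, and then $|\partial_yf|=R$ at the output. The expected error is at least $R^2/4=\varepsilon^2/(256\kappa)$ on average over the instances, and hence on one of them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
Here $n<m$ and $1-\kappa\geq1$. For any $R>0$, take $\varphi=0$ and $f=\psi=R\omega$ with $a=D/(2R)$. By Lemma~\ref{lem:clients}, the instance is admissible. By Lemma~\ref{lem:saw}, $\E|f'(\hat x)|^2\geq3R^2/4$, and $R$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(iii)]
We distribute the links of a chain among the clients, as in \citet{as15} and \citet{patel}, and check that this can be done with $\rho=1$. Let $d=2T+1$. The chain of \citet{carmon} is $h=\sum_{j=1}^dh_j$, where
\[
h_1=-\Psi(1)\Phi(x_1),\qquad h_j=\Psi(-x_{j-1})\Phi(-x_j)-\Psi(x_{j-1})\Phi(x_j)\quad(j\geq2).
\]
Here $\Psi(t)=\exp(1-(2t-1)^{-2})$ for $t>1/2$ and $\Psi(t)=0$ otherwise, and $\Phi(t)=\sqrt e\int_{-\infty}^te^{-r^2/2}\,dr$. It is known that $h(0)-\inf h\leq12d$, and that $\|\nabla h(x)\|>1$ whenever $x_d=0$ \citep[Lemma~2]{arjevani}.

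The functions $\Psi$ and $\Phi$ are nonnegative and nondecreasing, and they are bounded together with their first two derivatives. Three facts follow. All partial derivatives of each $h_j$ are nonpositive. For $j\geq2$, $\nabla h_j(x)=0$ if $x_{j-1}=0$. Every sum $\sum_ja_jh_j$ with $a_j\in[0,2]$ has a tridiagonal Hessian with bounded entries, so it is $\ell$-smooth for a universal $\ell$.

Partition the clients into sets $P_0,P_1,P_2$ of sizes $\lfloor m/2\rfloor$, $\lfloor m/2\rfloor$ and $m-2\lfloor m/2\rfloor$. Each size is at most $m/2$. Set $a_{ij}=0$ if $i\in P_{j\bmod3}$, and $a_{ij}=m/(m-|P_{j\bmod3}|)$ otherwise. These weights lie in $[0,2]$ and average to one over $i$. With $\varepsilon^2:=LD/(12\ell d)$, let
\[
f_i(x):=\frac{\ell\varepsilon^2}L\sum_{j=1}^da_{ij}\,h_j\Big(\frac{Lx}{\ell\varepsilon}\Big).
\]
Each $f_i$ is $L$-smooth, and $f(0)-\inf f\leq D$. Since $|a_{ij}-1|\leq1$ and the partial derivatives of the $h_j$ share a sign, $|\partial_k(f_i-f)|\leq|\partial_kf|$ for every $k$. Hence \eqref{eq:dis} holds.

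Suppose a query of client $i$ is supported on the first $j$ coordinates. The only new coordinate that the answer can contain is $j+1$, and only if $a_{i,j+1}\neq0$. Every client lacks one of any three consecutive links, so a round reveals at most two new coordinates. After $T$ rounds, $\hat x_d=0$. Therefore $\|\nabla f(\hat x)\|^2\geq\varepsilon^2\geq LD/(36\ell T)$.
\end{proof}

\subsection{Proof under two variants of the assumptions}\label{app:variants}

\textbf{Smoothness along the iterates.}
Replace Assumption~\ref{as:smooth} by the following hypothesis: for a fixed set $A$ of $n$ clients, $f_A$ is almost surely $L$-smooth on every segment $[x_t,x_{t+1}]$. This holds in particular if $L$ is an almost sure bound on $\tilde L$, evaluated along our iterates. Theorems~\ref{thm:main} and~\ref{thm:relay} remain true.

To see this, take $v_t=\nabla f_A(w_t)$ on every piece in Lemma~\ref{lem:path}, with no case distinction. Inequality \eqref{eq:corr} holds as in Lemma~\ref{lem:C}(a). The bounds on $\|v_t-v_{t-1}\|$ and on $V$ follow by moving along the polygonal path. In the same way, $(1-\sqrt{1-\kappa})\|G_t\|\leq\|\nabla f_A(x_0)\|+L\lambda\alpha\sum_{j\leq t}\|u_j\|$, which gives the finite second moments.

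\textbf{Dissimilarity on average.}
Replace \eqref{eq:dis} by the weaker condition $\frac1m\sum_i\|\nabla f_i-\nabla f\|^2\leq\rho\|\nabla f\|^2$ of \citet{fedprox}. Then Theorem~\ref{thm:main}, Corollary~\ref{cor:untuned} and Theorem~\ref{thm:lower} hold with $\kappa:=1-\rho(m-n)/n$.

Indeed, \eqref{eq:servervar} uses only the average. For $|A|=n<m$, Jensen's inequality on $A$ and on its complement gives
\[
\frac1m\sum_{i=1}^m\|\nabla f_i-\nabla f\|^2\geq\Big(\frac nm+\frac{m-n}m\cdot\frac{n^2}{(m-n)^2}\Big)\|\nabla f_A-\nabla f\|^2=\frac n{m-n}\|\nabla f_A-\nabla f\|^2 .
\]
This proves Lemma~\ref{lem:C}(a) for the new margin, the case $n=m$ being trivial. Equality holds for the clients of Lemma~\ref{lem:clients} with $A=[n]$, so that lemma carries over as well. The remaining steps are unchanged.

\end{document}
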